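\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of Linear Duality with Perturbations via Brouwer's Theorem on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bludov recently extended linear programming duality to systems of
inequalities with continuous nonlinear perturbations. His theorem contains
Scarf's theorem on the core of a balanced game, and his proof rests on the
degree of a cover and a covering extension theorem.

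We prove the full theorem directly from Brouwer's fixed point theorem.
The unknown point is taken to be a large multiple of the residual of the
dual equation, so the only remaining unknowns are the dual coefficients,
which range over a cube. A comparison of signs then finishes the proof.
The argument takes less than a page, uses no covers or degrees, and treats
all targets at once. It also allows more general perturbations.
\end{abstract}

\section{Introduction}

The subject of this note is a common generalization of two classical
theorems, linear duality and Brouwer's theorem. The first serves as the
model for its statement, and the second will be our only tool.

\begin{theorem}[Linear duality, complementary form]
\label{Linear}
Let $a_1,\ldots,a_m,c\in\R^n$ and $b_1,\ldots,b_m\in\R$. If each of the
systems
\[
 \langle a_i,x\rangle\geq b_i\quad(1\leq i\leq m)
 \qquad\text{and}\qquad
 \sum_i\lambda_ia_i=c,\quad\lambda\geq0
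\]
is solvable, then they have solutions $x^*$ and $\lambda$ such that
$\langle a_i,x^*\rangle=b_i$ whenever $\lambda_i>0$.
\end{theorem}

\begin{theorem}[Brouwer~\cite{Brouwer}]
\label{Brouwer}
Every continuous map of a nonempty compact convex subset of a Euclidean
space into itself has a fixed point.
\end{theorem}

Cooperative game theory draws on both theorems. When utility is
transferable, nonemptiness of the core is a question of linear duality.
For non-transferable utility, Scarf~\cite{Scarf} proved that balanced
games have nonempty cores, and Shapley~\cite{Shapley} deduced this from
the KKMS covering theorem. Shorter arguments came later. Shapley and
Vohra~\cite{ShapleyVohra} obtained Scarf's theorem from Kakutani's theorem,
and Zhou~\cite{Zhou} obtained it from Brouwer's theorem through a result on
open covers. Short proofs of the KKMS theorem were given by
Komiya~\cite{Komiya}, Krasa and Yannelis~\cite{KrasaYannelis}, and
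Herings~\cite{Herings}.

Bludov~\cite{Bludov} placed Scarf's theorem and linear duality in one
framework by letting the right-hand sides $b_i$ depend on $x$. To state
his result, we fix some terminology. Let $A=(a_1,\ldots,a_m)$ be a family
of vectors in $\R^n$, and write $[m]=\{1,\ldots,m\}$.

\begin{definition}[Balancing coefficients]
A vector $\lambda\in\R^m$ is \emph{balancing for $(A,c)$} if
$\lambda\geq0$ and $\sum_i\lambda_ia_i=c$. We denote the set of these
vectors by $\Lambda(A,c)$, and put $\supp\lambda=\{i:\lambda_i>0\}$.
The targets $c$ with $\Lambda(A,c)\neq\emptyset$ form the cone $\cone(A)$.
\end{definition}

Suppose that $A$ spans $\R^n$ and that a unit vector $h$ has positive
scalar product with each $a_i$. Let $\pi_H$ denote the orthogonal
projection onto $H=h^\perp$. Given numbers $b_i$, continuous functions
$r_1,\ldots,r_m,r:H\to\R$, and a target $c$, set
\[
 \begin{aligned}
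 U_i&=\{x\in\R^n:\langle a_i,x\rangle\leq b_i+r_i(\pi_Hx)\}&&(i\in[m]),\\
 D_b&=\{x\in\R^n:\langle c,x\rangle\leq b+r(\pi_Hx)\}&&(b\in\R).
 \end{aligned}
\]
The \emph{feasible set} is $X=\R^n\setminus\bigcup_i\inter(U_i)$.
Growth conditions refer to the limit in which the norm of the argument
tends to infinity, and are void on the zero space. The intersection of an
empty family of sets is $\R^n$.

\begin{theorem}[Linear duality with perturbations {\cite[Theorem~3]{Bludov}}]
\label{Main}
Let $c\in\cone(A)$, and let $J\subseteq[m]$ satisfy
$\cone\{a_j:j\in J\}=\cone(A)$. Suppose that
\[
 \max\{r_i(y),0\}=o(\|y\|)\quad(i\in[m]),\qquad
 r_j(y)=o(\|y\|)\quad(j\in J).
\]
\begin{enumerate}
\item \emph{Complementary slackness.} There exist $x^*\in X$ and
$\lambda\in\Lambda(A,c)$ such that $|\supp\lambda|\leq n$ and
$x^*\in\partial U_i$ for all $i\in\supp\lambda$.

\item \emph{Lagrangian lower bound.} In the extended real line,
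\[
 \inf_{x\in X}\bigl(\langle c,x\rangle-r(\pi_Hx)\bigr)
 \geq\sup_{\lambda\in\Lambda(A,c)}
 \Bigl(\sum_i\lambda_ib_i+
 \inf_{y\in H}\Bigl(\sum_i\lambda_ir_i(y)-r(y)\Bigr)\Bigr).
\]
In particular, if the infimum over $X$ is $-\infty$, then so is each
infimum over $H$.

\item \emph{Scarf-type feasibility.} Let $b\in\R$. If
$\bigcap_{i\in\supp\lambda}U_i\subseteq D_b$ for every
$\lambda\in\Lambda(A,c)$ with $|\supp\lambda|\leq n$, then
$D_b\cap X\neq\emptyset$.
\end{enumerate}
\end{theorem}

All the difficulty lies in the first assertion. The proof
in~\cite{Bludov} normalizes the data, covers $H$ by the regions where the
individual constraints are active, and compactifies $H$ to a ball. It then
applies a Komiya-type theorem, which is proved by computing the degree of
the boundary cover and invoking a covering extension theorem
\cite[Theorems~6 and~7]{Bludov}. The cases $c=0$, $n=1$ and
$c\in\partial\cone(A)$ are handled separately. A second route, sketched
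in \cite[Remark~2]{Bludov}, also uses degrees of covers. We know of no
other proof.

We replace these steps by a direct argument, which proves somewhat more.
The vectors need not span $\R^n$, the perturbations may depend on the
whole of $x$, and two-sided growth bounds are needed only on the support
of one balancing vector.

\begin{theorem}[Complementary slackness for general perturbations]
\label{General}
Let $a_1,\ldots,a_m,h\in\R^n$ satisfy $\langle a_i,h\rangle>0$ for all
$i$, let $c\in\cone(A)$, and fix $\nu\in\Lambda(A,c)$. Let
$f_1,\ldots,f_m:\R^n\to\R$ be continuous functions with
\[
 \max\{f_i(x),0\}=o(\|x\|)\quad(i\in[m]),\qquad
 f_i(x)=o(\|x\|)\quad(i\in\supp\nu).
\]
Then there exist $x^*\in\R^n$ and $\lambda\in\Lambda(A,c)$ such that
$\langle a_i,x^*\rangle\geq f_i(x^*)$ for all $i\in[m]$, with equality
whenever $\lambda_i>0$.
\end{theorem}

The idea is to look for the point in the form
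\[
 x=k\Bigl(\sum_i\lambda_ia_i-c\Bigr)
\]
with $k$ large, and to adjust $\lambda$ inside a cube, raising $\lambda_i$
when the $i$th inequality fails and lowering it when that inequality is
strict. Both devices are borrowed from optimization. The adjustment is the
standard projection map for variational inequalities and complementarity
problems; see Hartman and Stampacchia~\cite{HS} and Eaves~\cite{Eaves}.
The formula for $x$ is the usual way to recover a primal solution from the
quadratic penalty for a dual linear program. It goes with the exact
regularization theorem of Mangasarian and Meyer~\cite{MM}; see
also~\cite{MW}. Our contribution is to observe that these two devices
prove Theorem~\ref{Main}, although no convexity is available.
No result of the cited papers is used in the proof.

Section~\ref{sec:Prelim} records two elementary facts.
Section~\ref{sec:General} proves Theorem~\ref{General}, and
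Section~\ref{sec:Main} reads off Theorem~\ref{Main} from it.
As an application, Section~\ref{sec:Games} derives Scarf's theorem.
Section~\ref{sec:Conclusion} compares our proof with the covering proof.

\section{Preliminaries}
\label{sec:Prelim}

A continuous function $g$ on a Euclidean space is bounded on balls.
Hence $g(x)=o(\|x\|)$ if and only if for every $\varepsilon>0$ there is a
constant $C_\varepsilon$ with
\begin{equation}\label{Growth}
 |g(x)|\leq C_\varepsilon+\varepsilon\|x\|\qquad\text{for all }x.
\end{equation}
In that case $g(x^k)/k\to0$ as $k\to\infty$ for any sequence of points
$x^k$ such that $x^k/k$ is bounded.

We also need Carath\'eodory's reduction: for every
$\lambda\in\Lambda(A,c)$ there is $\lambda'\in\Lambda(A,c)$ with
$\supp\lambda'\subseteq\supp\lambda$ and $|\supp\lambda'|\leq n$.
Indeed, if $|\supp\lambda|>n$, there is a relation $\sum_i\mu_ia_i=0$ in
which $\mu$ vanishes outside $\supp\lambda$ and has a positive entry.
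For $t=\min\{\lambda_i/\mu_i:\mu_i>0\}$, the vector $\lambda-t\mu$ is
balancing and has strictly smaller support. Repeat this step as long as
necessary.

\section{Proof of Theorem~\ref{General}}
\label{sec:General}

\begin{proof}[Proof of Theorem~\ref{General}]
Every balancing vector $\lambda$ satisfies
$\lambda_i\langle a_i,h\rangle\leq\langle c,h\rangle$ for all $i$.
We can therefore fix $M>0$ with
\begin{equation}\label{Box}
 \Lambda(A,c)\subseteq[0,M)^m.
\end{equation}
Define the residual and the slacks by
\[
 w(\lambda)=\sum_i\lambda_ia_i-c=\sum_i(\lambda_i-\nu_i)a_i,\qquad
 s_i(x)=\langle a_i,x\rangle-f_i(x).
\]
For each positive integer $k$, the formula
\[
 T_k(\lambda)_i=
 \min\bigl\{M,\ \max\{0,\ \lambda_i-s_i(k\,w(\lambda))\}\bigr\}
 \qquad(i\in[m])
\]
defines a continuous map of the cube $[0,M]^m$ into itself. By Brouwer's
theorem it has a fixed point $\lambda^k$. Put $x^k=k\,w(\lambda^k)$.
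If $\lambda_i^k>0$, then $s_i(x^k)\leq0$, since otherwise $T_k$ would
decrease the $i$th coordinate. If $\lambda_i^k<M$, then $s_i(x^k)\geq0$,
since otherwise $T_k$ would increase it.

Restrict $k$ to a subsequence along which $\lambda^k$ converges to some
$\lambda\in[0,M]^m$. Then $x^k/k\to u:=w(\lambda)$. Each strict inequality
$\lambda_i>0$ or $\lambda_i<M$ eventually holds for $\lambda_i^k$ as well.
So, after discarding finitely many $k$, we have for all $i$ and $k$
\begin{align}
 \lambda_i>0&\quad\Longrightarrow\quad
 \langle a_i,x^k\rangle\leq f_i(x^k),\label{Upper}\\
 \lambda_i<M&\quad\Longrightarrow\quad
 \langle a_i,x^k\rangle\geq f_i(x^k).\label{Lower}
\end{align}

Now compare $\lambda$ with $\nu$. If $\lambda_i>\nu_i$, then
$\lambda_i>0$, so \eqref{Upper} and \eqref{Growth} give
\[
 \langle a_i,u\rangle\leq\lim_k\frac{\max\{f_i(x^k),0\}}{k}=0.
\]
If $\lambda_i<\nu_i$, then $i\in\supp\nu$ and $\lambda_i<M$, so
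\eqref{Lower} and \eqref{Growth} give
\[
 \langle a_i,u\rangle\geq\lim_k\frac{f_i(x^k)}{k}=0.
\]
Consequently,
\[
 \|u\|^2=\sum_i(\lambda_i-\nu_i)\langle a_i,u\rangle\leq0.
\]
Thus $u=0$, which means that $\lambda\in\Lambda(A,c)$. By \eqref{Box},
$\lambda_i<M$ for every $i$. Let $x^*$ be any one of the remaining
points $x^k$. It satisfies all the required inequalities by \eqref{Lower},
and those with $\lambda_i>0$ are equalities by \eqref{Upper}.
\end{proof}

\begin{remark}
For constant functions $f_i=b_i$, the fixed points of $T_k$ are the
maximizers over the cube of the penalized dual objective
$\sum_i\lambda_ib_i-\frac k2\|w(\lambda)\|^2$, a concave function whose
partial derivatives are $-s_i(k\,w(\lambda))$. For general $f_i$ this
vector field need not be a gradient, and Brouwer's theorem takes the place
of maximization.
\end{remark}

\section{Proof of Theorem~\ref{Main}}
\label{sec:Main}

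\begin{proof}[Proof of Theorem~\ref{Main}]
Put $f_i(x)=b_i+r_i(\pi_Hx)$. The function $\langle a_i,x\rangle-f_i(x)$
is continuous and strictly increasing in the direction $h$, so it is
negative exactly on $\inter(U_i)$. Hence
\[
 X=\{x:\langle a_i,x\rangle\geq f_i(x)\text{ for all }i\},\qquad
 \partial U_i=\{x:\langle a_i,x\rangle=f_i(x)\}.
\]

\medskip
\noindent\textbf{Part 1: Complementary slackness.}
Since $c\in\cone\{a_j:j\in J\}$, there is $\nu\in\Lambda(A,c)$ with
$\supp\nu\subseteq J$. By \eqref{Growth} and $\|\pi_Hx\|\leq\|x\|$, the
functions $f_i$ inherit the growth conditions from the $r_i$.
Theorem~\ref{General} now gives $x^*\in X$ and $\lambda\in\Lambda(A,c)$
with $x^*\in\partial U_i$ for $i\in\supp\lambda$. Carath\'eodory's
reduction shrinks $\supp\lambda$ to at most $n$ indices.

\medskip
\noindent\textbf{Part 2: Lagrangian lower bound.}
For $x\in X$, $\lambda\in\Lambda(A,c)$ and $y=\pi_Hx$, we have
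\[
 \langle c,x\rangle-r(y)
 =\sum_i\lambda_i\langle a_i,x\rangle-r(y)
 \geq\sum_i\lambda_ib_i+\Bigl(\sum_i\lambda_ir_i(y)-r(y)\Bigr).
\]
The last bracket is at least its infimum over $H$. As $x$ and $\lambda$
are arbitrary, the bound follows. The statement about $-\infty$ holds
because each sum $\sum_i\lambda_ib_i$ is finite.

\medskip
\noindent\textbf{Part 3: Scarf-type feasibility.}
The pair from Part~1 satisfies $x^*\in X$ and
$x^*\in\bigcap_{i\in\supp\lambda}U_i\subseteq D_b$.
\end{proof}

\begin{remark}
\label{Converse}
Every proof of Theorem~\ref{Main} must either use or reprove Brouwer's
theorem, since the case in which $A$ is the standard basis already
implies it. Take $a_i=e_i$, $b_i=0$, $J=[n]$, $c=(1,\ldots,1)$ and
$h=c/\sqrt n$. Given a nonempty compact convex set $C\subseteq H$ and a
continuous map $F:C\to C$, extend $F$ to $H$ by composing with the nearest
point projection onto $C$. The functions $r_i(y)=\langle e_i,F(y)\rangle$
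are bounded, and the only balancing vector is $(1,\ldots,1)$. Part~1
therefore gives $x^*=F(\pi_Hx^*)$. Then $x^*\in C\subseteq H$, so
$F(x^*)=x^*$.
\end{remark}

\section{Cooperative games with non-transferable utility}
\label{sec:Games}

In \cite[Section~6]{Bludov}, Scarf's theorem is deduced from
Theorem~\ref{Main} under a strengthened boundedness assumption, and the
usual assumption is discussed in a remark. We follow that deduction.
The extra freedom in Theorem~\ref{General} lets us work with the usual
assumption from the start.

Let $N=[n]$ be the set of players. A \emph{coalition} is a nonempty set
$S\subseteq N$, and $\one_S\in\R^n$ is its indicator vector.

\begin{definition}[Normalized NTU game]
A \emph{normalized game with non-transferable utility} assigns to each
coalition $S$ a nonempty closed set $U(S)\subseteq\R^n$ so that:
\begin{enumerate}
\item[(a)] if $x\in U(S)$ and $y_i\leq x_i$ for all $i\in S$, then
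$y\in U(S)$;
\item[(b)] $U(\{i\})=\{x:x_i\leq0\}$ for each player $i$;
\item[(c)] there is $K>0$ such that $\langle\one_S,x\rangle<K$ whenever
$x\in U(S)$ and $x\geq0$.
\end{enumerate}
\end{definition}

We say that $S$ \emph{blocks} $x$ if some $y\in U(S)$ has $y_i>x_i$ for
all $i\in S$. The \emph{core} consists of the unblocked points of $U(N)$.
The game is \emph{balanced} if $\bigcap_{\lambda_S>0}U(S)\subseteq U(N)$
whenever $\lambda\geq0$ and $\sum_S\lambda_S\one_S=\one_N$.

\begin{theorem}[Scarf~\cite{Scarf}]
If a normalized game with non-transferable utility is balanced, then its
core is nonempty.
\end{theorem}

\begin{proof}
Put $d_S(x)=\min\{t\in\R:x-t\one_N\in U(S)\}$. The set of these $t$ is
closed, nonempty by (a), and bounded below by (c), so the minimum exists.
By (a), $d_S$ is $1$-Lipschitz in the maximum norm,
$U(S)=\{x:d_S(x)\leq0\}$, and $d_S(x)<0$ if $S$ blocks $x$. Define
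\[
 s_S(x)=\max\{d_S(x),\ \langle\one_S,x\rangle-K\},\qquad
 f_S(x)=\langle\one_S,x\rangle-s_S(x).
\]
Then $f_S\leq K$, and (b) gives $s_{\{i\}}(x)=x_i$ and $f_{\{i\}}=0$.
Apply Theorem~\ref{General} with $a_S=\one_S$, $c=h=\one_N$, and $\nu$
equal to $1$ on singletons and $0$ elsewhere. We obtain a balancing vector
$\lambda$ and a point $x^*$ with $s_S(x^*)\geq0$ for all $S$, where
equality holds if $\lambda_S>0$.

For $\lambda_S>0$ we get $d_S(x^*)\leq0$, that is, $x^*\in U(S)$.
Since the game is balanced, $x^*\in U(N)$. The singleton inequalities give
$x^*\geq0$. If some $S$ blocked $x^*$, we would have $d_S(x^*)<0$ and,
by (c), $\langle\one_S,x^*\rangle<K$. This contradicts $s_S(x^*)\geq0$.
\end{proof}

\section{Discussion and conclusion}
\label{sec:Conclusion}

The covering proof of Theorem~\ref{Main} searches for the point $x^*$ in
an unbounded space. This is why it needs a compactification, a boundary
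rule at infinity, and a separate argument for boundary targets. Our proof
searches among the coefficients, which are bounded from the outset
by~\eqref{Box}. It never needs a bound on the points $x^k$ or a limit
of them. Complementary slackness involves the coefficients only through
their support, so the limit $\lambda$ can be paired with a single
point~$x^k$.

The only topological input is Brouwer's theorem for a cube, and
Remark~\ref{Converse} shows that nothing weaker would suffice.
The manifold and antipodal variants \cite[Theorems~4 and~5]{Bludov} are
separate results, which rely on a degree hypothesis and on the
Borsuk--Ulam theorem, respectively. We do not treat them here.

\section*{Declaration on the use of AI}

The proofs and the text of this note were produced by an AI system.

\end{document}
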